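# Spurious Criticality of Positivity-Constrained Maximum Likelihood in Large Hawkes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes networks are commonly fitted by maximizing the likelihood over positive triggering functions. The fit is then used to decide how much activity is self-generated. We show that positivity itself can dictate the answer, even when the model is correct.

We consider a stationary network of $p$ nodes, observed for time $T$, whose triggering functions are nonnegative combinations of $m$ known basis functions. We assume bounded rates and triggering functions, uniformly subcritical row and column sums, polynomially many nodes, and $m\le T^{1/5-\epsilon}$. The estimated base intensities are consistent when $T\gg p^2m$. When $T$ is below a constant multiple of $p^2m$, with high probability all of them are exactly zero, and the fitted spectral radius tends to one. For sparse networks we find the exact transition. For independent Poisson streams of equal rate fitted with histograms, the fitted spectral radius is asymptotically $\min\{1,p\sqrt{m/(2\pi T)}\}$.

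The failure is avoidable. We give a positive estimator that recovers all base intensities when $pm\le T^{1-\epsilon}$, and we show that no estimator can do so uniformly when $T=O(p)$.

## 1 Introduction

Multivariate Hawkes processes describe how events on one website, neuron or asset provoke events on others. Node $i\in\{1,\dots,p\}$ has intensity

$$\lambda_i(t)=\nu_i+\sum_{j=1}^p\int_{s<t}y_{ij}(t-s)\,\mathrm dN_j(s),\tag{1}$$

with base intensity $\nu_i\ge0$ and triggering functions $y_{ij}\ge0$. The base intensity measures activity arriving from outside. The matrix $A_{ij}=\|y_{ij}\|_1$ measures activity generated inside, and the network is *critical* when its spectral radius $\rho(A)$ equals one.

Much work has gone into enforcing $y_{ij}\ge0$ during likelihood maximization. Examples are EM [Lewis and Mohler, 2011], projections [Yang et al., 2017], and the multiplicative updates of pseudo mirror descent [Yang et al., 2019]. The last paper, which is our starting point, summarizes a fitted network by the $\mathcal L_1$-norms of its $p^2$ positive estimates. We ask whether the network assembled from such estimates can be trusted when the optimization succeeds perfectly.

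There is a simple reason for doubt. A positive estimate of an absent edge can only err upward. With $m$ basis functions this error has mass of order $\sqrt{m/T}$, and a row contains $p$ such errors. The likelihood also forces the fitted mean rate to equal the observed rate, so the extra mass is taken from the base intensity. This points to the parameter

$$\gamma=p\sqrt{m/T}.$$

### 1.1 Our Contribution

All results are under Assumptions 1–3: a correctly specified dictionary, a uniformly stable network, polynomially many nodes, and $m\le T^{1/5-\epsilon}$.

- **Collapse to criticality.** We give a deterministic equivalent for all estimated base intensities simultaneously. Once $\gamma$ exceeds a constant, they all vanish and $\rho(\hat A)\to1$, whether the true network is empty, sparse or dense (Theorem 1, Corollary 2).
- **The exact transition.** For sparse networks, positivity soft-thresholds each base intensity at a level proportional to $\gamma$ (Theorem 4).
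- **Limits of standard safeguards.** For bounded $\gamma$, the fitted triggering functions remain consistent in $\mathcal L_2$ (Proposition 3). For histograms and $\gamma$ of order one, no deterministic level of $\mathcal L_1$ penalty repairs both an empty and a dense network (Proposition 6).
- **A remedy with nearly optimal observation time.** For a fixed dictionary, positive maximum likelihood needs $T\gg p^2$ to learn the base intensities uniformly. Another positive estimator needs only $T\ge p^{1+\delta}$ for any fixed $\delta>0$, and $T\gg p$ is necessary (Theorem 7).

### 1.2 Related Work

**Estimation.** Classical likelihood theory for point processes has fixed dimension [Ogata, 1978]. Hansen et al. [2015] and Bacry et al. [2020] prove oracle inequalities for penalized least squares in quadratic losses. Proposition 3 shows that a small quadratic error is compatible with the collapse studied here.

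**Apparent criticality.** Near-critical fits have been reported for financial data [Hardiman et al., 2013]. They can be produced by misspecification and regime changes [Filimonov and Sornette, 2015], or by transient supercritical episodes [Sornette, 2026]. Mastromatteo and Marsili [2011] give an information-geometric argument that inferred models tend to lie near critical points. We know of no earlier theorem showing that positive maximum likelihood becomes critical for correctly specified, stationary, stable Hawkes networks.

**Sign constraints.** In fixed dimension, a maximum likelihood estimator at the boundary behaves like a projected Gaussian vector [Chernoff, 1954; Self and Liang, 1987]. The resulting upward bias is familiar in emission tomography. Slawski and Hein [2013] and Meinshausen [2013] show that nonnegativity can replace a sparsity penalty for suitable designs. Our setting differs in having an unknown intercept, which can be traded for many small positive coefficients. Candès and Sur [2020] establish a different likelihood phase transition, for logistic regression.

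Our proofs use the cluster representation [Hawkes and Oakes, 1974], leave-one-out arguments in the spirit of El Karoui et al. [2013], and Lindeberg replacement [Chatterjee, 2006].

## 2 Learning Hawkes Networks under Positivity

### 2.1 Model and Estimator

The unit of time is the length of the triggering window. We observe the stationary process (1) on $[-1,T]$, where $T$ is an integer tending to infinity. The network, $p$ and $m$ may depend on $T$. Fix $K\ge2$, $\rho_0\in(0,1)$ and $\epsilon\in(0,1/5)$. We write $|v|$ for the Euclidean norm.

**Assumption 1 (Dictionary).** The measurable functions $\phi_1,\dots,\phi_m\ge0$ vanish outside $(0,1]$ and satisfy

$$\Big\|\sum_lv_l\phi_l\Big\|_2\ge|v|/K\ \ \text{for all }v,\qquad\sum_l\phi_l\le K\sqrt m,\qquad\int\phi_l\le K/\sqrt m .$$

Examples are histograms, $\phi_l=\sqrt m\,\mathbf 1_{((l-1)/m,\,l/m]}$, and rescaled B-splines of fixed order on a uniform grid. Any fixed family of bounded, nonnegative functions that are linearly independent in $\mathcal L_2(0,1]$ also qualifies.

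**Assumption 2 (Network).** We have $y_{ij}=\sum_la_{ijl}\phi_l$ with $a_{ijl}\ge0$, $1/K\le\nu_i\le K$, and $\sum_j\|y_{ij}\|_\infty\le K$. All row and column sums of $A$ are at most $\rho_0$.

**Assumption 3 (Growth).** $m\le T^{1/5-\epsilon}$ and $p\le T^K$.

Let $d=pm$ and $a_i=(a_{ijl})_{j,l}\in\mathbb R^d$. Define

$$X_{jl}(t)=\int\phi_l(t-s)\,\mathrm dN_j(s),\qquad\bar X=\frac1T\int_0^TX(t)\,\mathrm dt,$$

so that $\lambda_i=\nu_i+a_i\cdot X$. The vector of mean rates is $\Lambda=(\mathrm{Id}-A)^{-1}\nu$. A *positive MLE* is any collection of maximizers $(\hat\nu_i,\hat a_i)$ of

$$\ell_i(\nu',a')=\int_0^T\log(\nu'+a'\cdot X)\,\mathrm dN_i-T(\nu'+a'\cdot\bar X)\tag{2}$$

over $\nu'\ge0$, $a'\ge0$. We set $\log x=-\infty$ for $x\le0$. The fitted functions and their integrals are $\hat y_{ij}$ and $\hat A_{ij}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-q})$ for every $q$, uniformly under the assumptions.

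### 2.2 The Collapse of the Base Intensities

Let

$$\mu=\mathbb EX(0),\qquad\zeta(t)=(1,X(t)-\mu),\qquad\mathcal I_i=\mathbb E\big[\zeta(0)\zeta(0)^\top/\lambda_i(0)\big].$$

Draw $Z\sim\mathcal N(0,\mathcal I_i)$. Let $(U_0,U')$ maximize $Z\cdot u-\frac12u^\top\mathcal I_iu$ over $u=(u_0,u')$ with $u'\ge-\sqrt T\,a_i$. The *positivity bias* of node $i$ is the deterministic number

$$b_i=T^{-1/2}\,\mathbb E[\mu\cdot U'-U_0].$$

**Theorem 1.** *Under Assumptions 1–3, there are $c,C>0$, depending only on $K$ and $\rho_0$, such that*

$$b_i\ge c\gamma-C,\qquad|b_i|\le C\gamma .$$

*W.o.p., a positive MLE exists, and every positive MLE satisfies, for all $i$:*

1. $|\hat\nu_i-(\nu_i-b_i)_+|\le T^{-1/50}$;
2. $\hat\nu_i=0$ *if* $b_i>\nu_i+T^{-1/50}$;
3. $|(\hat A\Lambda)_i-(\Lambda_i-\hat\nu_i)|\le T^{-1/3}$.

The proof is in Appendix B. The exponents are not optimized.

**Corollary 2.** *Under Assumptions 1–3, if $\gamma\to0$ then $\max_i|\hat\nu_i-\nu_i|\to0$ in probability. There is also a constant $\gamma^*(K,\rho_0)$ such that, if $\gamma\ge\gamma^*$, then w.o.p.*

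$$\hat\nu_1=\dots=\hat\nu_p=0\qquad\text{and}\qquad|\rho(\hat A)-1|\le KT^{-1/3}.$$

In the second case, the fit attributes every event to triggering, even if there is no triggering at all. This starts when a node has only of order $\sqrt{mT}$ parameters for its order $T$ events. At that point the fit is still accurate by the usual measure, and the sign constraint is what causes the error.

**Proposition 3.** *Under Assumptions 1–3, let $\gamma$ stay bounded. W.o.p., $\sum_j\|\hat y_{ij}-y_{ij}\|_2^2\le T^{-1/3}$ for all $i$. Moreover, w.o.p., each $\ell_i$ has a unique maximizer without sign constraints, and its base intensity is within $T^{-1/50}$ of $\nu_i$.*

### 2.3 The Exact Transition for Sparse Networks

Let $\Sigma=\operatorname{Cov}X(0)$ and $J_i=\mathbb E[1/\lambda_i(0)]$. For $G\sim\mathcal N(0,\Sigma)$, define

$$u^\star=\arg\max_{u\ge0}\Big\{G\cdot u-\tfrac12u^\top\Sigma u\Big\},\qquad\kappa=\frac{\mathbb E[\mu\cdot u^\star]}{p\sqrt m},\qquad\gamma_c=\frac{\max_i\nu_i\sqrt{J_i}}{\kappa}.$$

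**Theorem 4.** *Under Assumptions 1–3, suppose $\max_i\#\{j:y_{ij}\ne0\}=o(p)$. Then $\kappa$ lies between two positive constants, and*

$$\max_i\Big|\hat\nu_i-\Big(\nu_i-\frac{\kappa\gamma}{\sqrt{J_i}}\Big)_+\Big|\to0\quad\text{in probability}.$$

*For fixed $\delta>0$, the probability that all $\hat\nu_i$ vanish tends to $1$ if $\gamma\ge(1+\delta)\gamma_c$, and to $0$ if $\gamma\le(1-\delta)\gamma_c$. If $\nu_i,\Lambda_i,J_i$ do not depend on $i$, then*

$$\rho(\hat A)=\min\Big\{1,\ \rho(A)+\frac{\kappa\gamma}{\Lambda_1\sqrt{J_1}}\Big\}+o_{\mathbb P}(1).$$

**Corollary 5.** *Under Assumption 3, fit $p$ independent Poisson processes of a common fixed rate, using histograms. Then*

$$\rho(\hat A)=\min\Big\{1,\ p\sqrt{\frac m{2\pi T}}\Big\}+o_{\mathbb P}(1).$$

The event rate does not appear in this formula. For 100 unrelated streams, 10 bins and $10^5$ windows of data, the leading term is about $0.40$.

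## 3 Correcting the Positivity Bias

### 3.1 Penalization

A natural response is to subtract $\tau\sqrt{mT}\sum_j\|y_{ij}\|_1$ from (2), with the norms evaluated at the candidate functions. Let $\hat A^\tau$ denote the resulting matrix. Consider two networks with unit base intensities: the *empty* network, and the *complete* network $y_{ij}=\mathbf 1_{(0,1]}/(2p)$. Their spectral radii are $0$ and $1/2$.

**Proposition 6.** *Use histograms, let Assumption 3 hold, and let $\gamma\to\gamma_0\in(0,\infty)$. There are $\tau_0,\delta>0$ such that, with probability tending to one:*

- *on the empty network, $\rho(\hat A^\tau)\ge\delta$ for all $0\le\tau\le\tau_0$;*
- *on the complete network, $\rho(\hat A^\tau)\le1/4$ for all $\tau\ge\tau_0$.*

Thus no deterministic sequence of penalty levels is consistent for both.

### 3.2 Estimating the Base Intensity First

Algorithm 1 estimates $\nu_i$ without sign constraints, so that errors can cancel. It then imposes positivity while holding the triggered mass fixed. The first stage is classical iterative refinement for least squares, with fresh data in each round.

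> **Algorithm 1** (for node $i$)
>
> 1. Set $k_*=\lceil1/\epsilon\rceil+1$, $T'=\lfloor T/(2k_*+2)\rfloor$, and $B_k=(2kT',(2k+1)T']$ for $0\le k\le k_*$.
> 2. With $x=(1,X)$, compute $\hat\Gamma_k=\frac1{T'}\int_{B_k}xx^\top\mathrm dt$ and $\hat g_k=\frac1{T'}\int_{B_k}x\,\mathrm dN_i$.
> 3. Starting from $\theta_0=0$, iterate $\theta_k=\theta_{k-1}+\hat\Gamma_0^{-1}(\hat g_k-\hat\Gamma_k\theta_{k-1})$. Write $\theta_{k_*}=(\tilde\nu,\tilde a)$.
> 4. Output $\check\nu_i=\tilde\nu_+$ and the Euclidean projection $\check a_i$ of $\tilde a$ onto $\{a'\ge0:\ a'\cdot\bar X=(N_i(0,T]/T-\tilde\nu)_+\}$.

**Theorem 7.** *Let Assumptions 1–3 hold.*

*(a) If $pm\le T^{1-\epsilon}$, then w.o.p. Algorithm 1 is well defined and, for all $i$, each of*

$$|\check\nu_i-\nu_i|,\qquad|(\check A\Lambda)_i-(A\Lambda)_i|,\qquad\sum_j\|\check y_{ij}-y_{ij}\|_2^2$$

*is at most $T^{-\epsilon/3}$. In particular, $\rho(\check A)$ is w.o.p. bounded away from one. It is consistent for $\rho(A)$ when $\nu_i/\Lambda_i$ does not depend on $i$.*

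*(b) If $T=O(p)$, no estimator of $\nu_1$ is uniformly consistent over the networks of Assumption 2.*

## 4 Conclusion

Under Assumptions 1–3, positivity is harmless for each triggering function near $T\asymp p^2m$, but its accumulated effect erases the base intensities and makes the fit critical. For a fixed dictionary, estimating the base intensity first reduces the required observation time from quadratic to nearly linear in $p$.

Our likelihood results concern exact maximizers over a finite, possibly growing, dictionary. They do not cover early-stopped or one-pass iterates of pseudo mirror descent, or networks with unbounded column sums. Nor do they show that any particular published fit is an artifact.

## References

- E. Bacry, M. Bompaire, S. Gaïffas, J.-F. Muzy. Sparse and low-rank multivariate Hawkes processes. *JMLR*, 2020.
- E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.
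- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
- H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 1954.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- V. Filimonov, D. Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model. *Quant. Finance*, 2015.
- N. R. Hansen, P. Reynaud-Bouret, V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 2015.
- S. Hardiman, N. Bercot, J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. *Eur. Phys. J. B*, 2013.
- A. Hawkes, D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
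- E. Lewis, G. Mohler. A nonparametric EM algorithm for multiscale Hawkes processes. Preprint, 2011.
- C. Marinelli, M. Röckner. On maximal inequalities for purely discontinuous martingales in infinite dimensions. *Séminaire de Probabilités XLVI*, 2014.
- I. Mastromatteo, M. Marsili. On the criticality of inferred models. *J. Stat. Mech.*, 2011.
- N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.*, 2013.
- Y. Ogata. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.*, 1978.
- S. Self, K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *JASA*, 1987.
- M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models. *Electron. J. Stat.*, 2013.
- D. Sornette. Transient supercriticality in Hawkes processes: detection, identifiability, and apparent criticality. arXiv:2610.35159, 2026.
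- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Y. Yang, J. Etesami, N. He, N. Kiyavash. Online learning for multivariate Hawkes processes. *NeurIPS*, 2017.
- Y. Yang, H. Wang, N. Kiyavash, N. He. Learning positive functions with pseudo mirror descent. *NeurIPS*, 2019.

# Appendix

## A Preliminary Estimates

Constants $c,C,C_q$ do not depend on $T,p,m,i$. As in random matrix theory, $U\prec V$ means that $|U|\le T^\sigma V$ w.o.p. for every fixed $\sigma>0$. It follows from bounds $\|U\|_{L^q}\le C_qV$ for all large $q$, and it survives polynomially many union bounds. We may therefore fix node $i$ and drop its index from $\lambda,\nu,a,b,\mathcal I,J$.

Let $t_k$ be the arrivals of node $i$ in $(0,T]$, and put

$$z_k=\zeta(t_k)/\lambda(t_k),\qquad\mathrm dM=\mathrm dN_i-\lambda\,\mathrm dt,\qquad e=(1,-\mu).$$

We write $\alpha$ for a coordinate $(j,l)$.

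By Cauchy–Schwarz, Assumption 1 gives $\|\sum_lv_l\phi_l\|_2\le K|v|$. It also gives $K^{-2}\le\int\phi_l^2\le K\sqrt m\int\phi_l$. Since $c\le\Lambda_j\le C$ and $\mu_{jl}=\Lambda_j\int\phi_l$,

$$\frac c{\sqrt m}\le\mu_\alpha\le\frac C{\sqrt m},\qquad|e|\le C\sqrt p,\qquad|a|_1\le C\sqrt m,\qquad|a|^2\le C\mu\cdot a\le C.\tag{3}$$

The last bound uses $|a|^2\le K^2\sum_j\|y_{ij}\|_2^2\le K^3\sum_jA_{ij}$.

### A.1 Cluster Moments

The process $N$ is the superposition of a Poisson process of clusters $\chi$, whose intensity measure we call $\mathsf n$ [Hawkes and Oakes, 1974]. Roots of type $j$ arrive at rate $\nu_j$. Each point of type $j$ has children of type $j'$ according to a Poisson process with intensity $y_{j'j}$ in the time lag.

For bounded, compactly supported $f=(f_j)$, let $f(\chi)$ and $N(f)$ be the sums of $f$ over the points of $\chi$ and of $N$. Norms of $f$ are taken on $\{1,\dots,p\}\times\mathbb R$. Define

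$$(Hf)_j(t)=\sum_{j'}\int y_{j'j}(s)f_{j'}(t+s)\,\mathrm ds.$$

The row and column conditions bound the norm of $H$ by $\rho_0$ on $\mathcal L_1$ and $\mathcal L_\infty$, and hence on $\mathcal L_2$.

**Lemma 8.** *For integers $q\ge2$, $\int|f(\chi)|^q\,\mathsf n(\mathrm d\chi)\le C_q\|f\|_\infty^{q-2}\|f\|_2^2$.*

*Proof.* Choose $\beta>1$ with $\beta\rho_0<1$, and $x_0>0$ with $\exp(x)-1\le\beta x$ on $[0,x_0]$. By monotonicity and scaling, assume $f\ge0$ and $\|f\|_\infty=(1-\beta\rho_0)x_0$.

Let $w_j(t)=\mathbb E\exp f(\chi)-1$ for a cluster rooted at $(j,t)$. It is the increasing limit of $w^{n+1}=\exp(f+Hw^n)-1$, with $w^0=0$. By induction, $f+Hw^n\le x_0$ and $w^{n+1}\le\beta(f+Hw^n)$. Hence $\|w\|_r\le C\|f\|_r$ for $r=1,2$.

It follows that $w=f+Hw+g$ with $0\le g\le C(f+Hw)^2$, so $\|g\|_1\le C\|f\|_2^2$. The mean of $f(\chi)$, as a function of the root, is $(\mathrm{Id}-H)^{-1}f$. Therefore

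$$\int\big(\exp f(\chi)-1-f(\chi)\big)\,\mathsf n(\mathrm d\chi)\le K\|(\mathrm{Id}-H)^{-1}g\|_1\le C\|f\|_2^2.$$

The integrand dominates $f(\chi)^q/q!$. □

The $q$-th cumulant of $N(f)$ is $\int f(\chi)^q\,\mathsf n(\mathrm d\chi)$. The variable $v\cdot X(0)$ equals $N(f)$ for an $f$ with $\|f\|_2\le K|v|$ and $\|f\|_\infty\le K\sqrt m|v|$. For $a\cdot X(0)$, both norms are bounded. Thus

$$\|v\cdot\zeta\|_{L^q}\le C_q\sqrt m\,|v|,\qquad\mathbb E(v\cdot\zeta)^4\le Cm|v|^4,\qquad\|\lambda\|_{L^q}\le C_q.\tag{4}$$

Likewise $\|N_j(B)-\Lambda_j|B|\|_{L^q}\le C_q\sqrt{|B|}$ for intervals with $|B|\ge1$. Since $T\bar X_{jl}/\int\phi_l$ lies between $N_j[0,T-1]$ and $N_j[-1,T]$,

$$N_j(0,T]/T-\Lambda_j\prec T^{-1/2},\qquad\bar X_\alpha/\mu_\alpha-1\prec T^{-1/2}.\tag{5}$$

### A.2 The Fisher Matrix

**Lemma 9.** *The eigenvalues of $\Sigma$ and $\mathcal I$ lie in $[c,C]$. The entries of $\Sigma$ are nonnegative, with row sums at most $C$. The matrix $\Delta=\mathcal I-J\operatorname{diag}(1,\Sigma)$ satisfies*

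$$|\Delta(0,u)|\le C\sqrt m\,p^{1/4}|u|_\infty\qquad(u\in\mathbb R^d).\tag{6}$$

*Proof.* Let $X_\chi\ge0$ be the contribution of a cluster to $X(0)$. Then $\Sigma=\int X_\chi X_\chi^\top\,\mathsf n(\mathrm d\chi)$ has nonnegative entries. Lemma 8 and $\lambda\ge1/K$ give the upper eigenvalue bounds.

Childless roots of each type arrive at rate at least $c$, and they satisfy $a\cdot X_\chi\le K$. Keeping only these clusters and using Assumption 1,

$$v^\top\Sigma v\ge\int(v\cdot X_\chi)^2\exp(-a\cdot X_\chi)\,\mathsf n(\mathrm d\chi)\ge c|v|^2.$$

Under the law with density proportional to $\exp(-\lambda(0))$, the clusters are Poisson with intensity $\exp(-a\cdot X_\chi)\mathsf n$. The middle term is therefore the variance of $v\cdot X(0)$ under that law. Now $1/\lambda\ge\exp(-\lambda)$ and $\mathbb E\exp(-\lambda)\ge c$, so the quadratic form of $\mathcal I$ at $(v_0,v)$ is at least $c|v|^2$. Its square root is also at least $\sqrt J|v_0|-C|v|$, and $J\ge1/\Lambda_i$. These two bounds give $\mathcal I\succeq c\,\mathrm{Id}$.

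By (1), $N(f)-\mathbb EN(f)$ is the integral of $(\mathrm{Id}-H)^{-1}f$ against the compensated processes. Hence $\operatorname{Cov}(N(f),N(g))\le C\|f\|_1\|g\|_\infty$. Applying this to $X_\alpha$ and $\sum_{\alpha'}X_{\alpha'}$ bounds the row sums.

Let $D_\chi F$ be the change in $F$ when the cluster $\chi$ is added. The Mecke formula [Last and Penrose, 2017] gives

$$\mathbb E[u\cdot(X-\mu)\,F]=\int(u\cdot X_\chi)\,\mathbb E[D_\chi F]\,\mathsf n(\mathrm d\chi).$$

Taking $F=\zeta/\lambda$ yields

$$\Delta(0,u)=\int(u\cdot X_\chi)\,\mathbb E\big[(\zeta+(0,X_\chi))\,D_\chi(1/\lambda)\big]\,\mathsf n(\mathrm d\chi).$$

Here $|D_\chi(1/\lambda)|\le K^2a\cdot X_\chi$. So the inner product with a unit vector $(v_0,v)$ is at most

$$C|u|_\infty\int|X_\chi|_1\,(1+|v\cdot X_\chi|)\,(a\cdot X_\chi)\,\mathsf n(\mathrm d\chi).$$

The first part of this integral is $\mathbf 1^\top\Sigma a\le C\sqrt m$. For the second, use Hölder's inequality with exponents $4,2,4$. Lemma 8 bounds the integrals of $|X_\chi|_1^4$, $(v\cdot X_\chi)^2$ and $(a\cdot X_\chi)^4$ by $Cm^2p$, $C$ and $C$. This proves (6). □

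### A.3 Decoupling and Martingale Moments

Let $R=\lceil\log^2T\rceil$.

**Lemma 10.** *Consider at most $T$ Borel subsets of $[-1,T]$ at mutual distances greater than $R$. The joint law of the restrictions of $N$ to them is within total variation $O(T^{-q})$ of the product of the marginals, for every $q$.*

*Proof.* Delete all points of generation greater than $R$. The expected number deleted in $[-1,T]$ is at most $CpT\rho_0^R$. Each remaining cluster has diameter at most $R$, so the remaining restrictions are independent. The total variation distance is thus at most $CpT^2\rho_0^R$. □

For $p_0\le p$, put $D=p_0m$. *Restriction to $p_0$ nodes* means keeping the constant coordinate and the coordinates with $j\le p_0$. For the restricted vector,

$$\sup_{t\in(n-1,n]}|\zeta(t)|^2\le Cm\sum_{j\le p_0}\big(1+N_j[n-2,n]^2\big),\tag{7}$$

and the right side has $L^q$-norm at most $C_qD$.

For predictable vector-valued $g$ and $q\ge2$, the following inequality holds with a dimension-free constant [Marinelli and Röckner, 2014]:

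$$\mathbb E\Big|\int g\,\mathrm dM\Big|^q\le C_q\,\mathbb E\Big(\int|g|^2\lambda\,\mathrm dt\Big)^{q/2}+C_q\,\mathbb E\int|g|^q\lambda\,\mathrm dt.\tag{8}$$

Define $S_B=T^{-1/2}\int_B(\zeta/\lambda)\,\mathrm dM$ and the score $S=S_{(0,T]}$. The vector $S_B$ is centered with covariance $|B|\mathcal I/T$. For $|B|\ge1$, stationarity, Jensen's inequality, (4), (7) and (8) give, after restriction,

$$\big\||S_B|\big\|_{L^q}\le C_q\sqrt{D|B|/T},\qquad\|v\cdot S_B\|_{L^q}\le C_q|v|\sqrt{m|B|/T}.\tag{9}$$

Finally, $\int_{n-1}^nX_{jl}^2\,\mathrm dt\le K^2N_j[n-2,n]^2$. By (8), each coordinate of $S$ has $q$-th moment at most $C_q(1+T(m/T)^{q/2})$. So the unrestricted score satisfies

$$|S|_\infty\prec1.\tag{10}$$

## B Proof of Theorem 1

For moderate $\gamma$, we compare the likelihood with a Gaussian quadratic program. For large $\gamma$, the dimension may exceed $T$, and we argue directly from the optimality conditions.

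### B.1 Two Technical Lemmas

**Lemma 11.** *Restrict all vectors and matrices to $p_0$ nodes, with $D\le T$.*

*(a) We have $\max_k|z_k|\prec\sqrt D$. The matrix $\hat{\mathcal I}=T^{-1}\sum_kz_kz_k^\top$ satisfies $\|\hat{\mathcal I}-\mathcal I\|\prec\sqrt{D/T}$. The same bound holds for $T^{-1}\int_0^T\zeta\zeta^\top\mathrm dt-\operatorname{diag}(1,\Sigma)$.*

*(b) If $F:\mathbb R^{D+1}\to\mathbb R^{D+1}$ is deterministic and $C$-Lipschitz, with $|F(0)|\le C\sqrt D$, then $\max_k|F(S)\cdot z_k|\prec\sqrt{mD}$.*

*(c) Suppose $D\le T^{5/8}$. If $V$ is deterministic, $\nabla V$ is $C$-Lipschitz and $|\nabla V(0)|\le C\sqrt D$, then*

$$V(S)-\mathbb EV(Z)\prec D\max\{T^{-1/16},p_0^{-1/2}\}.$$

*Proof.* **(a)** The first claim follows from (7). The matrices $W_n=\sum_{t_k\in(n-1,n]}z_kz_k^\top$ are positive semidefinite with mean $\mathcal I$. By (7), $\|W_n\|$ has $L^q$-norm at most $C_qD$.

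Discard $W_n$ if $\|W_n\|>T^\sigma D$. This changes nothing w.o.p., and changes the mean by $O(T^{-q})$ for every $q$. After this truncation, $\|\mathbb EW_n^2\|\le CT^\sigma D$. By Lemma 10, within each residue class of $n$ modulo $R+3$ the matrices may be taken independent.

For independent centered symmetric matrices $Y_n$ of size $D+1$ and norm at most $L$, the matrix Bernstein inequality [Tropp, 2012] states

$$\mathbb P\Big(\Big\|\sum Y_n\Big\|\ge t\Big)\le2(D+1)\exp\Big(-\frac{t^2/2}{\|\sum\mathbb EY_n^2\|+Lt/3}\Big).$$

Since $\sigma$ is arbitrary, summing over classes gives $\|\sum_n(W_n-\mathcal I)\|\prec\sqrt{TD}$. The proof for the time integral is identical.

**(b)** Fix $n$, let $B=[n-R-3,n+R+2]\cap(0,T]$, and let $S'=S-S_B$. By Lemma 10, $S'$ may be taken independent of $N$ on $[n-2,n]$. For deterministic $v$, (4) gives

$$\mathbb E\sum_{t_k\in(n-1,n]}|v\cdot z_k|^q=\mathbb E\big[|v\cdot\zeta|^q\lambda^{1-q}\big]\le C_q(\sqrt m|v|)^q.$$

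For these arrivals, therefore, $F(S')\cdot z_k\prec\sqrt m\,|F(S')|\prec\sqrt{mD}$. Replacing $S'$ by $S$ costs at most $C|S_B||z_k|\prec D/\sqrt T\le\sqrt D$. Take a union bound over $n$.

**(c)** Let $L=\lceil T^{1/8}\rceil$. Place $n_*=\lfloor T/(L+R+2)\rfloor$ intervals of length $L$ in $(0,T]$, separated by gaps of length $R+2$. Let $Y_n$ be their contributions to $S$, and let $Y=\sum_nY_n$. The remaining set has measure at most $CTR/L$. By (9), $|S-Y|\prec\sqrt{D/L}$, so $V(S)-V(Y)\prec D/\sqrt L$. By Lemma 10, we may take the $Y_n$ independent.

*Concentration.* Burkholder's inequality in Hilbert space and (9) give $\||Y-Y_n|\|_{L^q}\le C_q\sqrt D$. Expand $V$ at $Y-Y_n$, which is independent of $Y_n$, and use (9) again:

$$\|V(Y)-V(Y-Y_n)\|_{L^q}\le C_q\big(\sqrt{DmL/T}+DL/T\big).$$

Twice this quantity bounds the $n$-th Doob martingale difference of $V(Y)$. Burkholder's inequality yields

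$$\|V(Y)-\mathbb EV(Y)\|_{L^q}\le C_q\big(\sqrt{mD}+D\sqrt{L/T}\big),$$

where $\sqrt{mD}=Dp_0^{-1/2}$.

*Mean.* Let $V_s=\mathbb EV(\cdot+sg)$, with $g$ standard Gaussian and $s=T^{-1/16}$. Then $|V_s-V|\le Cs^2D$. By Gaussian integration by parts, third derivatives of $V_s$ along unit vectors are at most $C/s$.

Replace the $Y_n$ one at a time by centered Gaussian vectors of the same covariance. By Taylor's theorem, $\mathbb EV_s$ changes in total by at most

$$Cn_*(DL/T)^{3/2}/s\le CDT^{-1/16}.$$

The Gaussian sum has covariance $(n_*L/T)\mathcal I$. Adding an independent Gaussian vector to reach covariance $\mathcal I$ changes the mean by at most $CDR/L$. Collecting the errors proves (c). □

We now introduce local coordinates. The vector $u=(u_0,u')$ represents the intensity $\lambda+T^{-1/2}u\cdot\zeta$. Its parameters are

$$a'=a+u'/\sqrt T,\qquad\nu'=\nu+e\cdot u/\sqrt T.$$

With $x_k=T^{-1/2}u\cdot z_k$, the log-likelihood ratio against the truth is

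$$\mathcal L(u)=S\cdot u-\sum_k\big(x_k-\log(1+x_k)\big).\tag{11}$$

Put $\eta=\min\{\epsilon/2,1/100\}$. For large $T$ we have $2T^\eta\sqrt{mT}\le T^{5/8}$.

**Lemma 12.** *Suppose $\gamma\le T^\eta$. Let $\mathcal K\ni0$ be a deterministic closed convex set, and let $h$ be deterministic with $|h|\le C\sqrt d$. Define*

$$\Pi(s)=\arg\max_{u\in\mathcal K}\big\{s\cdot u-\tfrac12u^\top\mathcal Iu\big\}.$$

*W.o.p., $\mathcal L(u)-h\cdot u$ has a unique maximizer $\hat u$ on $\mathcal K$. It satisfies $|\hat u|\prec\sqrt d$ and, w.o.p.,*

$$T^{-1/2}\big|e\cdot\hat u-\mathbb E[e\cdot\Pi(Z-h)]\big|\le T^{-1/50}.$$

*Proof.* Here $d=\gamma\sqrt{mT}\le T^{5/8}$, so Lemma 11 applies with $p_0=p$. The map $\Pi$ is $C$-Lipschitz and $\Pi(0)=0$.

Let $\tilde u=\Pi(S-h)$, with associated values $\tilde x_k$, and let $\delta=\sqrt{md/T}\le T^{-7/80}$. Then $|\tilde u|\prec\sqrt d$, and Lemma 11(b) gives $\max_k|\tilde x_k|\prec\delta$. By Lemma 11(a), the vector

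$$r=\nabla\mathcal L(\tilde u)-(S-\mathcal I\tilde u)=(\mathcal I-\hat{\mathcal I})\tilde u+\frac1T\sum_k\frac{\tilde x_k}{1+\tilde x_k}z_kz_k^\top\tilde u$$

satisfies $|r|\prec\delta\sqrt d$.

Fix $0<\sigma<\epsilon/2$, and consider the ball of radius $T^\sigma\delta\sqrt d$ around $\tilde u$. Uniformly on it,

$$\max_k|x_k-\tilde x_k|\prec T^\sigma\delta d/\sqrt T=T^\sigma\gamma^{3/2}m^{5/4}T^{-1/4}\le T^{\sigma-\epsilon/2}.$$

So w.o.p. all $|x_k|\le1/2$ on the ball, and $\nabla^2\mathcal L\preceq-\frac49\hat{\mathcal I}\preceq-c\,\mathrm{Id}$ there.

For $u\in\mathcal K$, the definition of $\tilde u$ gives $(S-h-\mathcal I\tilde u)\cdot(u-\tilde u)\le0$. Hence, at feasible points of the ball, the objective exceeds its value at $\tilde u$ by at most

$$|r||u-\tilde u|-c|u-\tilde u|^2.$$

W.o.p. this is negative on the boundary sphere. By concavity, the global maximum on $\mathcal K$ is attained inside the ball, and strict concavity there makes it unique. Thus $|\hat u-\tilde u|\prec\delta\sqrt d$.

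Let $V(s)$ be the maximum value defining $\Pi(s)$, so that $\nabla V=\Pi$. With $\bar e=e/|e|$,

$$|V(s+t\bar e)-V(s)-t\,\bar e\cdot\Pi(s)|\le Ct^2.$$

Take $t=\sqrt d\max\{T^{-1/32},p^{-1/4}\}$, and apply Lemma 11(c) to $V(\cdot-h)$ and $V(\cdot-h+t\bar e)$. Both errors are $\prec t^2$. Consequently $\bar e\cdot\tilde u-\mathbb E[\bar e\cdot\Pi(Z-h)]\prec t$.

Since $\delta\sqrt d\le t$, the same holds for $\hat u$. Multiplying by $|e|/\sqrt T$ gives an error $\prec\gamma\max\{T^{-1/32},p^{-1/4}\}$. Finally,

$$\gamma T^{-1/32}\le T^{-0.021},\qquad\gamma p^{-1/4}=\gamma^{3/4}(m/T)^{1/8}\le T^{-0.09}.$$

This proves the last claim. □

### B.2 The Main Proof

Throughout, let $\mathcal K=\mathbb R\times\{u'\ge-\sqrt Ta\}$ and $U=\Pi(Z)$, so that $b=-T^{-1/2}\mathbb E[e\cdot U]$.

**Step 1: bounds on $b$.** We have $|U|\le C|Z|$, so (3) gives $|b|\le C\gamma$.

The optimality conditions give $Z\le\mathcal IU$ coordinatewise. They also give $Z\cdot U\ge U^\top\mathcal IU$, since $0\in\mathcal K$. Therefore $Z\cdot U\ge c|Z_+|^2$, and $\mathbb E[Z\cdot U]\ge cd$.

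Let $Z^{>L}$ keep the coordinates of $Z$ exceeding $L$ in absolute value. Then

$$Z\cdot U\le L|U|_1+C|Z^{>L}||Z|.$$

For a large constant $L$, the last term has mean at most $cd/2$. Hence $\mathbb E|U|_1\ge c'd$.

Now $U'_\alpha\ge|U'_\alpha|-2\sqrt Ta_\alpha$ and $\mathbb E|U_0|\le C\sqrt d$. With (3), these give

$$b\ge c\gamma-C\sqrt{d/T}-2\mu\cdot a.$$

Since $d/T\le\gamma$, adjusting constants yields $b\ge c\gamma-C$.

**Step 2: existence and item 3.** By (5), w.o.p. every $\bar X_\alpha$ is positive. Then $\ell_i\to-\infty$ at infinity in the orthant, so maximizers exist. Optimality along the ray through a maximizer gives

$$\hat\nu+\hat a\cdot\bar X=N_i(0,T]/T.\tag{12}$$

Since $\hat a\ge0$ and $\hat a\cdot\mu=(\hat A\Lambda)_i$, item 3 follows from (5). We also obtain $\hat\nu\le C$ and $|\hat a|_1\le C\sqrt m$, w.o.p.

**Step 3: items 1 and 2 when $\gamma\le T^\eta$.** The set $\mathcal K$ describes problem (2) with the constraint $\nu'\ge0$ removed. By Lemma 12, w.o.p. this relaxed problem has a unique solution, whose base intensity $\nu^\circ$ is within $T^{-1/50}$ of $\nu-b$.

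If $\nu^\circ\ge0$, that solution is the positive MLE. Suppose $\nu^\circ<0$. A positive MLE with $\hat\nu>0$ would be a local, hence global, maximizer of the relaxed problem, contradicting uniqueness. In both cases $\hat\nu=(\nu^\circ)_+$, and the two items follow.

**Step 4: items 1 and 2 when $\gamma>T^\eta$.** By Step 1, $b>\nu+1$ for large $T$. It suffices to show that $\hat\nu=0$ w.o.p.

Write $\hat\lambda=\hat\nu+\hat a\cdot X$ and $w_k=\lambda(t_k)/\hat\lambda(t_k)$. The optimality conditions are

$$\sum_k\frac1{\hat\lambda(t_k)}\le T,\qquad\sum_k\frac{X(t_k)}{\hat\lambda(t_k)}\le T\bar X,\tag{13}$$

with equality in the first if $\hat\nu>0$. They imply $\sum_kw_k\le\int_0^T\lambda\,\mathrm dt$.

Let $\hat u$ be the local coordinates of the MLE. By Step 2, $|\hat u|_1\le C\sqrt{mT}$. Using (12), then (11) and (10),

$$\Psi:=\sum_k(w_k-1-\log w_k)\le\mathcal L(\hat u)\le S\cdot\hat u\prec\sqrt{mT}.\tag{14}$$

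Take $p_0=\lceil T^\eta\sqrt{T/m}\rceil\le p$, so that $T^\eta\sqrt{mT}\le D\le T^{5/8}$. Let $v_\alpha=(S_\alpha)_+$ on the coordinates of the first $p_0$ nodes. Set all other coordinates of $v$, including the constant one, to zero.

The vector $v$ is a $1$-Lipschitz function of the restricted score, and it is the gradient of $|v|^2/2$ with respect to that score. Lemma 11(b) and (c) give

$$\max_k|v\cdot z_k|\prec\sqrt{mD},\qquad cD\le|v|^2\le CD\quad\text{w.o.p.}$$

Suppose $\hat\nu>0$. Subtract $\mu$ times the equality in (13) from the vector inequality. This gives $\sum_kw_kz_{k,\alpha}\le\int_0^T\zeta_\alpha\,\mathrm dt$ for every $\alpha$. Since $v\ge0$,

$$\sqrt T\,|v|^2=\sqrt T\,v\cdot S\le\sum_k(v\cdot z_k)(1-w_k).$$

For $0<w\le2$ we have $(1-w)^2\le C(w-1-\log w)$. For $w>2$ we have $w-1\le C(w-1-\log w)$. Apply Cauchy–Schwarz and Lemma 11(a) to the first group of terms, and the bound on $\max_k|v\cdot z_k|$ to the second. On the event $\hat\nu>0$,

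$$\sqrt T\,D\prec\sqrt{TD\Psi}+\sqrt{mD}\,\Psi.$$

By (14), this says $\sqrt D\prec(mT)^{1/4}+m\le2(mT)^{1/4}$. But $\sqrt D\ge T^{\eta/2}(mT)^{1/4}$. Hence, w.o.p., no maximizer has $\hat\nu>0$. A union bound over $i$ completes the proof. □

## C Proofs of Corollary 2 and Proposition 3

For a nonnegative matrix $B$ and the positive vector $\Lambda$, the Collatz–Wielandt inequalities state

$$\min_i\frac{(B\Lambda)_i}{\Lambda_i}\le\rho(B)\le\max_i\frac{(B\Lambda)_i}{\Lambda_i}.\tag{15}$$

**Corollary 2.** The first claim follows from $|b_i|\le C\gamma$ and item 1 of Theorem 1. For the second, choose $\gamma^*$ with $c\gamma^*-C>K+1$. Then use items 2 and 3, (15), and $\Lambda_i\ge1/K$. □

**Proposition 3.** Apply Lemma 12 with $h=0$ and $\mathcal K=\{u'\ge-\sqrt Ta,\ e\cdot u\ge-\sqrt T\nu\}$. Then

$$\sum_j\|\hat y_{ij}-y_{ij}\|_2^2\le K^2|\hat u|^2/T\prec d/T\le T^{-3/8}.$$

For the unconstrained estimator, take $\mathcal K=\mathbb R^{d+1}$. Then $\Pi$ is linear, so $\mathbb E\,\Pi(Z)=0$. □

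## D Proofs of Theorem 4 and Corollary 5

Step 1 of Appendix B.2, without the constant coordinate and with $a=0$, gives $cd\le\mathbb E|u^\star|_1\le Cd$. Hence $c\le\kappa\le C$.

Let $r=G-\Sigma u^\star$. Then $r\le0$ and $r_\alpha u^\star_\alpha=0$. If $u^\star_\alpha>0$, the nonnegativity of $\Sigma$ gives $G_\alpha\ge\Sigma_{\alpha\alpha}u^\star_\alpha$. Thus $0\le u^\star_\alpha\le C|G_\alpha|$. With the row sum bound in Lemma 9,

$$\mathbb Er_\alpha^2\le C,\qquad\mathbb E|u^\star|_\infty\le C\sqrt{\log2d}.$$

Write $Z=(Z_0,Z')$, and let $\mathcal I'$ be the covariance of $Z'$. Applying (6) to random sign vectors gives $\|\mathcal I'-J\Sigma\|_F\le C\sqrt m\,p^{1/4}$. The matrix square root is Lipschitz in Frobenius norm on matrices bounded below by $c\,\mathrm{Id}$. So the coupling $G=\Sigma^{1/2}(\mathcal I')^{-1/2}Z'$ satisfies

$$\mathbb E|Z'-\sqrt J\,G|\le C\sqrt m\,p^{1/4}.$$

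Use $\mathcal K$ and $\Pi$ from Appendix B.2. Split $r=r^0+r^1$, where $r^0$ keeps the coordinates with $a_\alpha=0$, and let $w=(0,u^\star/\sqrt J)$. The vector $(0,r^0)$ lies in the normal cone of $\mathcal K$ at $w$. Therefore

$$w=\Pi(\tilde Z),\qquad\tilde Z=\mathcal Iw+\sqrt J\,(0,r^0).$$

A direct computation gives

$$Z-\tilde Z=(Z_0,\ Z'-\sqrt J\,G)-\Delta w+\sqrt J\,(0,r^1).$$

Let $\deg=\max_i\#\{j:y_{ij}\ne0\}$. Then $r^1$ is supported on at most $m\deg$ fixed coordinates. The Lipschitz property of $\Pi$, (3) and (6) now yield

$$\Big|b_i-\frac{\kappa\gamma}{\sqrt{J_i}}\Big|\le C\sqrt{p/T}\;\mathbb E|Z-\tilde Z|\le C\gamma\Big(p^{-1/4}\sqrt{\log2d}+\sqrt{\deg/p}\Big).$$

Along subsequences with $\gamma\to0$, both $b_i$ and $\kappa\gamma/\sqrt{J_i}$ tend to zero uniformly. Along subsequences with $\gamma$ bounded below, $p\ge cT^{2/5}$, and so $b_i=(1+o(1))\kappa\gamma/\sqrt{J_i}$ uniformly. Items 1 and 2 of Theorem 1 give the soft-thresholding formula and the threshold $\gamma_c$.

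In the homogeneous case, $A\Lambda=\Lambda-\nu$ and (15) give $\rho(A)=1-\nu_1/\Lambda_1$. Item 3 and (15) then give the formula for $\rho(\hat A)$.

For Corollary 5, let $\nu_1$ be the common rate. Then $\mu_\alpha=\nu_1/\sqrt m$, $\Sigma=\nu_1\mathrm{Id}$, $J_1=1/\nu_1$, and $u^\star=G_+/\nu_1$. Hence $\kappa=\sqrt{\nu_1/(2\pi)}$ and $\kappa/(\Lambda_1\sqrt{J_1})=1/\sqrt{2\pi}$. □

## E Proof of Proposition 6

Comparing the penalized objectives at two levels shows that each row sum of $\hat A^\tau$ is nonincreasing in $\tau$. By (15), it suffices to bound the row sums at one fixed level $\tau_0$.

Fix $\tau$. In local coordinates, the penalty is a constant plus $h\cdot u$, with $h=(0,\tau\mathbf 1)$. Step 3 of Appendix B.2 applies and gives

$$\hat\nu_i=(1-b^\tau)_++o(1),\qquad b^\tau=-T^{-1/2}\mathbb E[e\cdot\Pi(Z-h)].$$

The left side of (12) gains the term $\tau\sqrt{m/T}\sum_j\hat A^\tau_{ij}=o(1)$. Both networks have equal mean rates across nodes. So w.o.p., uniformly in $i$,

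$$\sum_j\hat A^\tau_{ij}=1-\frac{(1-b^\tau)_+}{\Lambda_1}+o(1).\tag{16}$$

**Complete network.** Here $\Lambda_1=2$ and $\mu\cdot a=1$. The vector $w=(0,w')$ with $w'=-\sqrt Ta=-\mathbf 1/(2\gamma)$ has bounded entries. Put $g=Z'-\tau\mathbf 1-J\Sigma w'$. Then

$$w=\Pi\big(\mathcal Iw+(0,\min\{g,0\})\big).$$

Subtracting this argument from $Z-h$ leaves $(Z_0,g_+)-\Delta w$. Therefore

$$|1+b^\tau|=T^{-1/2}\big|\mathbb E[e\cdot(w-\Pi(Z-h))]\big|\le C\sqrt{p/T}\,\big(1+\mathbb E|g_+|+|\Delta w|\big).$$

By Lemma 9, the entries of $J\Sigma w'$ are bounded and $|\Delta w|=o(\sqrt d)$. Gaussian tails make $\mathbb E|g_+|/\sqrt d$ arbitrarily small for large $\tau$. Choose $\tau_0$ so that $|1+b^{\tau_0}|\le1/4$ for large $T$. By (16), all row sums are at most $1/8+o(1)$.

**Empty network.** Here $\mathcal I=\mathrm{Id}$ and $b^{\tau_0}=\gamma\,\mathbb E(g_0-\tau_0)_+$, with $g_0$ standard normal. By (16), all row sums converge to $\min\{1,\gamma_0\mathbb E(g_0-\tau_0)_+\}>0$. □

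## F Proof of Theorem 7

**Part (a).** Step 3 of the algorithm is equivariant under invertible linear changes of the regressors. We may therefore analyze it with $\zeta$ in place of $(1,X)$. The true coefficient vector is then $\theta=(\Lambda_i,a)$, which has bounded norm, and $\tilde\nu-\nu=e\cdot(\theta_{k_*}-\theta)$.

Put

$$\Gamma=\operatorname{diag}(1,\Sigma),\qquad Q=\mathrm{Id}-\hat\Gamma_0^{-1}\Gamma,\qquad\delta_k=\theta_k-\theta,\qquad s_k=\frac1{T'}\int_{B_k}\zeta\,\mathrm dM.$$

Since $\hat g_k=\hat\Gamma_k\theta+s_k$,

$$\delta_k=Q\delta_{k-1}+\hat\Gamma_0^{-1}\xi_k,\qquad\xi_k=s_k+(\Gamma-\hat\Gamma_k)\delta_{k-1}.\tag{17}$$

By Lemma 11(a) and (8), both $\|\hat\Gamma_k-\Gamma\|$ and $|s_k|$ are $\prec\sqrt{d/T}$. So w.o.p. $\hat\Gamma_0$ has a bounded inverse. Moreover $\|Q\|\prec\sqrt{d/T}$, and $|\delta_k|\prec\sqrt{d/T}$ for $k\ge1$.

For deterministic unit vectors $v,w$, we claim

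$$v\cdot s_k\prec\sqrt{m/T},\qquad v^\top(\hat\Gamma_k-\Gamma)w\prec\sqrt{m/T}.\tag{18}$$

The first bound follows from (4) and (8). For the second, (4) shows that the integral of $(v\cdot\zeta)(w\cdot\zeta)$ over a unit interval has variance at most $Cm$ and $L^q$-norm at most $C_qm$. Split the intervals into residue classes modulo $R+3$ and apply Lemma 10. Rosenthal's inequality bounds the $L^q$-norm of each centered independent sum by $C_q(\sqrt{mT}+mT^{1/q})$. This proves (18).

Unrolling (17) gives

$$e\cdot\delta_{k_*}=e\cdot Q^{k_*}\delta_0+\sum_{k=1}^{k_*}v_k\cdot\xi_k,\qquad v_k=\hat\Gamma_0^{-1}(Q^\top)^{k_*-k}e.$$

The vectors $v_k$ and $\delta_{k-1}$ depend only on earlier blocks. By Lemma 10, (18) applies to them conditionally. Since $|v_k|\prec\sqrt p$ and $|\delta_{k-1}|\prec1$,

$$\tilde\nu-\nu\prec\sqrt p\,(d/T)^{k_*/2}+\sqrt{d/T}\le2\sqrt{d/T}.$$

The last step uses $p\le T$, $d/T\le T^{-\epsilon}$ and $k_*-1\ge1/\epsilon$.

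Let $t=(N_i(0,T]/T-\tilde\nu)_+$ and $\omega=|t-a\cdot\bar X|$. By (5), $\omega\prec\sqrt{d/T}$. Since $\check a\cdot\bar X=t$, (5) also gives $(\check A\Lambda)_i-(A\Lambda)_i\prec\sqrt{d/T}$.

The simplex in Step 4 of the algorithm contains a point $a''$ with $|a''-a|^2\le C\omega$:

- If $t\ge a\cdot\bar X$, add a multiple of $\bar X$ to $a$. The distance is $\omega/|\bar X|\le C\omega$.
- Otherwise take $a''=(1-s)a$, where $s\in(0,1]$ solves $s\,a\cdot\bar X=\omega$. By (3), $|sa|^2\le Cs\,\mu\cdot a\le C\omega$.

Projection is nonexpansive, so $|\check a-a|\le|\tilde a-a|+2|a''-a|$. Hence $|\check a-a|^2\prec\sqrt{d/T}$. All three errors in (a) are thus $\prec T^{-\epsilon/2}$. The statements about $\rho(\check A)$ follow from (15) and $(A\Lambda)_i/\Lambda_i=1-\nu_i/\Lambda_i\le1-c$.

**Part (b).** Let $\psi=\sum_l\phi_l/\int\sum_l\phi_l$, so that $\psi\le K^4$. Put $\beta=\min\{\rho_0,K^{-3}\}$. Let $P_0$ be the empty network with unit rates. Let $P_1$ differ only in that

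$$\nu_1=1-\beta,\qquad y_{1j}=\frac{\beta\psi}{p-1}\quad(j\ge2).$$

Both networks satisfy Assumption 2. Nodes $2,\dots,p$ have the same law in both. Conditionally on them, node 1 is a Poisson process. Under $P_1$, its intensity has mean one and variance at most $C/p$. The laws of the observations therefore satisfy

$$\mathrm{KL}(P_1\,\|\,P_0)\le(T+1)\,\mathbb E[\lambda_1\log\lambda_1-\lambda_1+1]\le(T+1)\operatorname{Var}\lambda_1\le CT/p.$$

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-CT/p)$. This is bounded away from zero when $T=O(p)$. The two values of $\nu_1$ differ by the constant $\beta$, so no estimator is consistent under both. □
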